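# Critical Values for Simultaneous Inference with Sparse to Dense Functional Data: A Second Phase Transition

Claude

*Autonomous unpublished manuscript*

## Abstract

Many simultaneous bands for functional data are calibrated by an upper quantile of the standardized supremum of the Gaussian process that has the covariance of the curves. We determine how accurately this critical value can be estimated from $n$ curves, each observed with noise at $N\ge2$ random points. We assume sub-Gaussian curves of mean-square smoothness $\beta>0$ with variance bounded below, a design density bounded above and below, and sub-Gaussian errors with an unknown bounded variance function. The minimax rate is then exactly
$$
(\log n)^{1/2}\Big(\frac{\log n}{nN^2}\Big)^{\beta/(4\beta+2)}+n^{-1/2},
$$
and it is attained adaptively over compact ranges of $\beta$. Root-$n$ calibration therefore needs about $\sqrt n$ times as many points per curve as root-$n$ estimation of an equally smooth mean. The main tool is a Sudakov–Fernique inequality for quantiles that allows arbitrarily degenerate correlations. We also obtain a rate for the plug-in critical value of the B-spline band of Cai and Hu, and rate-optimal simultaneous prediction bands for Gaussian curves with a smooth mean.

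## 1 Introduction

Functional data usually consist of $n$ random curves, each recorded with error at $N$ points. What can be learned depends on how $N$ compares with $n$. For a mean function of smoothness $\beta$, the optimal rate is nonparametric when $N$ is below $n^{1/(2\beta)}$ and parametric above it, up to logarithms; see Cai and Yuan (2011), Zhang and Wang (2016) and Berger, Hermann and Holzmann (2023). Related transitions have been studied for covariance functions and principal components; see Zhang and Wang (2016), Cai, Li and Hu (2026) and Yan and Yao (2026).

Cai and Hu (2024) brought simultaneous inference into this picture. They built simultaneous confidence bands (SCBs) for the mean from sparse to dense designs, and described how the approximating Gaussian process changes with $N$. In the densest regime it becomes the process $Z$ whose covariance $G$ is that of the curves. The band is then calibrated by
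$$
Q(G)=\text{the }(1-\alpha)\text{-quantile of }\sup_{x\in[0,1]}\frac{|Z(x)|}{G(x,x)^{1/2}},
$$
as in Degras (2011) and Cao, Yang and Todem (2012).

For Gaussian curves, the same number calibrates the band that contains a whole new trajectory with probability $1-\alpha$, whatever the design. Rathnayake and Choudhary (2016) construct tolerance bands for Gaussian functional data, and Aue, Hörmann and Ofner (2026) give prediction bands for sparsely sampled Gauss–Markov processes.

The usual theory shows that plug-in estimates of such critical values are consistent. To our knowledge, the best attainable accuracy has not been determined, and it does not follow from rates for $G$. If two covariance matrices differ entrywise by $\Delta$, the general comparison bound for their Gaussian maxima is of order $\Delta^{1/2}$ up to logarithms (Chernozhukov, Chetverikov, Kato and Koike, 2022). This never gives better than $n^{-1/4}$. Bounds that are nearly linear in $\Delta$ deteriorate when the smallest eigenvalue is small or when correlations approach one (Fang and Koike, 2021; Fang, Koike, Liu and Zhao, 2023). Both happen for continuous curves on a fine grid.

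This paper finds the minimax rate for $Q(G)$, including its logarithmic factors, for every $N\ge2$ and $\beta>0$ under Assumptions (A1)–(A4) below. The rate has a second phase transition near $N=n^{1/2+1/(2\beta)}$. Between the two transitions the data are dense for the mean and still sparse for the critical value. Throughout its sparse phase, the critical value can nevertheless be estimated polynomially faster than the law of $Z$ can be estimated in Wasserstein distance.

The upper bound rests on a comparison inequality that is linear in the *relative* error of the increments. Its proof combines the inequalities of Slepian (1962) and Ehrhard (1983) with the classical device of equalizing variances by an independent Gaussian term (Ledoux and Talagrand, 1991, Section 3.3). Several other ideas are borrowed. Omitting diagonal products to remove the noise is standard (Yao, Müller and Wang, 2005). Restoring positive semi-definiteness by an entrywise criterion appears in Datta and Zou (2017). Adaptation uses the method of Lepski (1990), and the lower bound uses a sparse mixture in the manner of Ingster (1997).

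Section 2 contains the comparison inequality, the estimator and the minimax results. Section 3 treats the B-spline SCB, Section 4 treats prediction bands, and Section 5 concludes. All proofs are in the Supplementary Material at the end.

## 2 Main results

### 2.1 Notations

We write $|\cdot|$ for the Euclidean norm, and $\|\xi\|_q=(\mathbb E|\xi|^q)^{1/q}$ for a random variable $\xi$. For matrices, $\|\cdot\|_{op}$, $\|\cdot\|_F$ and $\|\cdot\|_\infty$ are the operator, Frobenius and maximal row-sum norms. For functions, $\|\cdot\|_\infty$ is the sup-norm. The standard normal distribution function is $\Phi$.

A vector is $k$-sparse if it has at most $k$ nonzero entries. For symmetric matrices, $\mathbf A\preceq_2\mathbf B$ means that $w^\top\mathbf Aw\le w^\top\mathbf Bw$ for all 2-sparse $w$.

For a centered Gaussian vector or process $Z$ with positive variances, put $\|Z\|_*=\sup_x|Z(x)|/\|Z(x)\|_2$. Let $Q_\tau(Z)$ be the $\tau$-quantile of $\|Z\|_*$. We fix $\alpha\in(0,1/2)$, write $Q=Q_{1-\alpha}$, and also allow the covariance of $Z$ as the argument.

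Fix $M\ge2$, $\beta_0>0$ and an integer $p\ge\beta_0$. Unless stated otherwise, the constants $c,C$ and those implicit in $\lesssim$ and $\asymp$ depend only on $(\alpha,M,\beta_0,p)$, and $n$ exceeds such a constant. Throughout,
$$
\ell=\log n,\qquad \varepsilon=(\ell/n)^{1/2}.
$$

### 2.2 Model and assumptions

We observe
$$
Y_{ij}=\eta_i(X_{ij})+\sigma(X_{ij})e_{ij},\qquad 1\le i\le n,\quad 1\le j\le N,\quad N\ge2 .
$$
The curves $\eta_i=m+\chi_i$ are i.i.d., where $\chi$ is centered and continuous with covariance $G$. The $X_{ij}$ are i.i.d. with density $f$ on $[0,1]$. The $e_{ij}$ are i.i.d. with mean zero and variance one. These three families are independent. Let $\mathcal L$ be the closed linear span of $\{\chi(x):x\in[0,1]\}$ in $L^2(\mathbb P)$.

- **(A1)** $\|m\|_\infty\le M$, $\|\sigma\|_\infty\le M$, and $\|e_{ij}\|_q\le M\sqrt q$ for $q\ge2$.
- **(A2)** $M^{-1}\le f\le M$.
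- **(A3)** Let $\beta=d+\nu\in[\beta_0,p]$, with an integer $d\ge0$ and $\nu\in(0,1]$. The process $\chi$ has $d$ mean-square derivatives, $\|\chi^{(j)}(x)\|_2\le M$ for $0\le j\le d$, and $\|\chi^{(d)}(x)-\chi^{(d)}(x')\|_2\le M|x-x'|^\nu$.
- **(A4)** $\inf_xG(x,x)\ge M^{-1}$, and $\|\lambda\|_q\le M\sqrt q\,\|\lambda\|_2$ for all $\lambda\in\mathcal L$ and $q\ge2$.

Denote this class of models by $\mathcal P_\beta$. The functions $m,\sigma,f,G$ are all unknown, and the first three need not be smooth. Assumption (A3) concerns only $G$; for example, the Ornstein–Uhlenbeck process has $\beta=1/2$. The moment condition in (A4) holds for Gaussian curves, and for independent, uniformly sub-Gaussian principal component scores. No lower bounds on eigenvalues or eigengaps are imposed.

### 2.3 A Gaussian comparison inequality for quantiles

**Theorem 1.** *Let $Z,Z'$ be centered Gaussian vectors in $\mathbb R^P$ with unit variances and correlations $\rho_{kl},\rho'_{kl}$. Suppose that, for some $\delta,a\ge0$,*
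$$
1-\kappa\rho'_{kl}\le(1+\delta)(1-\kappa\rho_{kl})+a^2\qquad\text{for all }k,l\text{ and }\kappa=\pm1 .
$$
*Then, whenever $1/2<\tau<\tau+\gamma<1$,*
$$
Q_\tau(Z')\le\sqrt{1+\delta}\;Q_{\tau+\gamma}(Z)+a\sqrt{2\log(2P/\gamma)} .
$$
*If $a=0$, then $Q_\tau(Z')\le\sqrt{1+\delta}\,Q_\tau(Z)$.*

A relative error $\delta$ in the squared increments thus changes the quantile by a relative amount $O(\delta)$, in any dimension. Only the absolute error $a^2$ enters through its square root. For functional data, sampling the subjects produces relative errors, while discretization and noise produce absolute errors. The estimator is designed to keep the two apart.

### 2.4 The estimator

If $N>\lceil n^{2+1/\beta_0}\rceil$, keep only that many points per curve and redefine $N$ accordingly. This does not change the order of the rate in Theorem 2. Take the grid $x_k=k/P$, $1\le k\le P$, with $P=\lceil n^{1/(\beta_0\wedge1)}\rceil$.

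**Local weights.** Divide $[0,1]$ into $K$ equal cells. For a cell $I$ with left endpoint $t_I$, let
$$
b_I(x)=\big(1,\,K(x-t_I),\dots,K^{p-1}(x-t_I)^{p-1}\big)^\top1\{x\in I\}.
$$
Let $\hat{\mathbf V}_I$ be the average of $b_I(X_{ij})b_I(X_{ij})^\top$ over all points of the first $\lfloor n/2\rfloor$ subjects. For $x_k\in I$, put $\psi_k(\cdot)=b_I(x_k)^\top\hat{\mathbf V}_I^{-1}b_I(\cdot)$, or zero if the inverse does not exist. Write $\psi=(\psi_1,\dots,\psi_P)^\top$.

**Raw covariance.** Let $\mathbb E_n$ denote the average over the remaining subjects. For these subjects, set $y_{ij}=\psi(X_{ij})Y_{ij}$, let $\bar y$ be the overall average of the $y_{ij}$, and define
$$
\hat{\mathbf C}=\mathbb E_n\,\frac1{N(N-1)}\sum_{j\ne j'}(y_{ij}-\bar y)(y_{ij'}-\bar y)^\top .
$$

**Positive semi-definite fit.** Put $\delta_1=n^{-1/2}$ and $\delta_2=\ell^2n^{-1/2}$. Minimize $a^2$ over $a\ge0$ and positive semi-definite matrices $\mathbf A,\mathbf R$, subject to $\max_kR_{kk}\le\ell^{-6}$ and
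$$
(1-\delta_1)\mathbf A+(1-\delta_2)\mathbf R-a^2\mathbf I\ \preceq_2\ \hat{\mathbf C}\ \preceq_2\ (1+\delta_1)\mathbf A+(1+\delta_2)\mathbf R+a^2\mathbf I. \tag{2.1}
$$
This is a feasible semidefinite program with compact sublevel sets. For a measurable minimizer, define
$$
\hat Q_K=Q(\hat{\mathbf A}+\hat{\mathbf R}),
$$
or zero if a diagonal entry vanishes. The small block $\mathbf R$ is allowed a larger relative error than $\mathbf A$. This keeps logarithms out of the parametric term of the rate.

**Choice of $K$.** Let
$$
K_\beta=(N/\varepsilon)^{1/(2\beta+1)},\qquad t(K)=(\varepsilon K\ell/N)^{1/2}+n^{-1/2}.
$$
If $\beta$ is known, use $K^*$, the smallest power of two that is at least $K_\beta$. Otherwise, let $\mathcal K$ be the set of powers of two not exceeding $2K_{\beta_0}$, and use
$$
\hat K=\min\big\{K\in\mathcal K:\ |\hat Q_K-\hat Q_{K'}|\le2C_0\,t(K')\text{ for all }K'\in\mathcal K,\ K'\ge K\big\}.
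$$
Here $C_0=C_0(\alpha,M,\beta_0,p)$ is a sufficiently large constant.

### 2.5 The minimax rate and its phase transition

Define
$$
r_\beta(n,N)=(\log n)^{1/2}\Big(\frac{\log n}{nN^2}\Big)^{\beta/(4\beta+2)}+n^{-1/2}.
$$

**Theorem 2.**

1. *Let $\hat Q$ be $\hat Q_{K^*}$ or $\hat Q_{\hat K}$. For every $\gamma>0$ there are $C_\gamma$ and $n_\gamma$ such that, for all $n\ge n_\gamma$, $N\ge2$ and $\beta\in[\beta_0,p]$,*
$$
\sup_{\mathcal P_\beta}\mathbb P\big\{|\hat Q-Q(G)|>C_\gamma\,r_\beta(n,N)\big\}\le\gamma .
$$
2. *There is $c>0$ such that, for all large $n$, all $N\ge2$, all $\beta\in[\beta_0,p]$ and every estimator $\tilde Q$,*
$$
\sup_{\mathcal P_\beta}\mathbb P\big\{|\tilde Q-Q(G)|>c\,r_\beta(n,N)\big\}\ge1/3 .
$$
*This remains true when the curves and errors are Gaussian, $m=0$ and $f=1$.*

Put $N^*=n^{1/2+1/(2\beta)}(\log n)^{3/2+1/(2\beta)}$, the value at which the two terms of $r_\beta$ are equal.

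**Corollary 1.** *Over $\mathcal P_\beta$, estimation of $Q(G)$ has two phases.*

1. *If $2\le N\ll N^*$, the minimax rate is $(\log n)^{1/2}\{\log n/(nN^2)\}^{\beta/(4\beta+2)}$, which is slower than $n^{-1/2}$. We call this phase "sparse for calibration".*
2. *If $N\gtrsim N^*$, the minimax rate is $n^{-1/2}$. We call this phase "dense for calibration".*

Up to logarithms, the first term of $r_\beta$ is the usual nonparametric rate at sample size $N\sqrt n$, whereas the mean benefits from all $nN$ observations. At the classical threshold $N=n^{1/(2\beta)}$, the best rate for $Q(G)$ is only $n^{-(\beta+1)/(4\beta+2)}$, up to logarithms. For $\beta=2$, the two transitions lie near $n^{1/4}$ and $n^{3/4}$.

One might try to analyse $\hat Q$ by coupling an estimated Gaussian process to the true one. The next result shows that mean-square coupling cannot reach the optimal rate. Let $W_2$ be the quadratic Wasserstein distance between laws on $L^2[0,1]$.

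**Theorem 3.** *For all large $n$, all $N\ge2$ and every estimator $\tilde\mu$ of the law $\mathcal N(0,G)$,*
$$
\sup_{\mathcal P_\beta}\mathbb P\big\{W_2\big(\tilde\mu,\mathcal N(0,G)\big)\ge c\,(nN^2)^{-\beta/(4\beta+3)}\big\}\ge1/3 .
$$

For $N\le N^*$, this lower bound exceeds $r_\beta(n,N)$ by a positive power of $n$.

## 3 Extension to B-spline confidence bands

Outside the densest regime, the SCB of Cai and Hu (2024) is calibrated by a critical value that depends on $N$ and on the knots, and differs from $Q(G)$. Theorem 1 controls its plug-in estimate as well.

Let $B(x)$ be the vector of B-splines of order $p$ with $J\ge1$ equally spaced interior knots. Put $\mathbf V=\mathbb EB(X)B(X)^\top$, and let $\hat{\mathbf V}$ be its average over all $nN$ points. Let $\hat m$ be the pooled least squares spline, and let $m_J$ be the $L^2(f)$ projection of $m$ on the spline space. With $X,X'$ independent design points, the matrices of Cai and Hu are
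$$
\mathbf\Sigma=\mathbf V^{-1}\Big[\frac{N-1}N\,\mathbb E\{B(X)B(X')^\top G(X,X')\}+\frac1N\,\mathbb E\{B(X)B(X)^\top(G(X,X)+\sigma^2(X))\}\Big]\mathbf V^{-1},
$$
$$
\hat{\mathbf\Sigma}=\frac1n\sum_{i=1}^n\hat z_i\hat z_i^\top,\qquad \hat z_i=\hat{\mathbf V}^{-1}\frac1N\sum_{j=1}^NB(X_{ij})\{Y_{ij}-\hat m(X_{ij})\}.
$$
Let $Q_J$ and $\tilde Q_J$ be the values of $Q$ at the covariances $B(x)^\top\mathbf\Sigma B(x')$ and $B(x)^\top\hat{\mathbf\Sigma}B(x')$, respectively.

**Theorem 4.** *Assume (A1)–(A4), $\log J=O(\log n)$, $(1+J/N)\log^8n=o(n)$ and $\|m-m_J\|_\infty\to0$. Then*
$$
\frac{\tilde Q_J}{Q_J}-1=O_p\Big(\sqrt{\frac{\log n}{n}+\frac{J\log n}{nN}}+\|m-m_J\|_\infty^2\Big).
$$

Theorem 6 of Cai and Hu (2024) proves consistency of the estimated covariance, without a rate, under conditions that include $J^4\log n=o(nN)$. It allows weaker moments and unequal numbers of points. Under our stronger tail assumptions, Theorem 4 gives a rate for the critical value itself, and allows $J$ to be as large as $nN$ up to logarithms. The rate is faster than in Theorem 2 because the second term of $\mathbf\Sigma$ makes every estimation error a relative one.

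## 4 Application to prediction bands

Let $\mathcal G_\beta\subset\mathcal P_\beta$ consist of the models with Gaussian curves whose mean also satisfies the bounds in (A3). The *content* of a band is the probability, given the data, that a new curve lies in it at every $x\in[0,1]$. The ideal band $m(x)\pm Q(G)G(x,x)^{1/2}$ has content $1-\alpha$.

Take $K=K^*$, and let $x_k$ be the grid point nearest to $x$. Our band at $x$ is
$$
\bar y_k\pm\hat Q_{K^*}\,(\hat A_{kk}+\hat R_{kk})^{1/2}. \tag{4.1}
$$

**Corollary 2.** *Write $r=r_\beta(n,N)$.*

1. *Uniformly over $\mathcal G_\beta$ and $N\ge2$, the limits of (4.1) are within $O_p(r)$ of the ideal limits in sup-norm, and its content is $1-\alpha+O_p(r)$.*
2. *There is $c>0$ with the following property. For large $n$, any $N\ge2$ and any data-driven band, some model in $\mathcal G_\beta$ gives probability at least $1/3$ to the event that either the content is below $1-\alpha-cr$, or the maximal half-width exceeds that of the ideal band by more than $cr$.*

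## 5 Concluding remark

The critical value of simultaneous inference has its own sparse-to-dense transition, which occurs much later than that of the mean. The cause is visible in the lower bound. A few small independent bumps of height $a$ change the covariance by $a^2$, but they move the supremum by about $a\sqrt{\log n}$.

Our results assume sub-Gaussian tails and a common number of points per curve. The lower bounds in Theorem 2 and Corollary 2 use the fact that $\sigma(\cdot)$ is unknown, and we do not determine the exact rate for a known noise level. The program (2.1) has polynomial size, but we have not studied its numerical performance.

## Supplementary Material

### S.1 Gaussian facts and proof of Theorem 1

Let $F$ be the distribution function of $\|Z\|_*$. We use the following results.

- **(G1)** $\Phi^{-1}\circ F$ is concave (Ehrhard, 1983).
- **(G2)** $\Phi^{-1}(F(t+h))\ge\Phi^{-1}(F(t))+h$ for $h\ge0$, by Gaussian isoperimetry (Borell, 1975).
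- **(G3)** $F(t+h)-F(t-h)\le4h(1+\mathbb E\|Z\|_*)$ (Chernozhukov, Chetverikov and Kato, 2014).
- **(G4)** The $\mathcal N(\mu,\mathbf\Sigma)$-probability of a symmetric convex set is largest at $\mu=0$. At $\mu=0$ it decreases as $\mathbf\Sigma$ increases in the semi-definite order (Anderson, 1955).
- **(G5)** If centered Gaussian vectors $U,U'$ have equal variances and $\mathbb EU_jU_{j'}\le\mathbb EU'_jU'_{j'}$ for all $j,j'$, then $\mathbb P(\max U\le t)\le\mathbb P(\max U'\le t)$ (Slepian, 1962).

By (G2) and (G3), $F$ is continuous and $|Q_\tau-Q_{\tau'}|\le|\Phi^{-1}(\tau)-\Phi^{-1}(\tau')|$. Hence, for $\gamma\le\alpha/2$,
$$
\mathbb P\big(\big|\|Z\|_*-\|Z'\|_*\big|>b\big)\le\gamma\quad\Longrightarrow\quad|Q(Z)-Q(Z')|\le b+C\gamma. \tag{S.1}
$$

**Proof of Theorem 1.** Let $g_0$ and $g_{k,\kappa}$ be standard normal, independent of each other and of $Z,Z'$. Put $b^2=\delta+a^2$ and
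$$
U_{k,\kappa}=\sqrt{1+\delta}\,\kappa Z_k+a\,g_{k,\kappa},\qquad U'_{k,\kappa}=\kappa Z'_k+b\,g_0 .
$$
All these variables have variance $1+\delta+a^2$. By hypothesis, the squared increments of $U$ dominate those of $U'$, so (G5) applies.

Let $t>0$ be the claimed upper bound, and let $F_1$ be the distribution function of $\|Z'\|_*$. A union bound over the $g_{k,\kappa}$ gives
$$
\tau\le\mathbb P(\max U\le t)\le\mathbb P(\max U'\le t)=\mathbb EF_1(t-bg_0).
$$
The function $h=\Phi^{-1}\circ F_1$ is concave and finite on $(0,\infty)$, and equals $-\infty$ elsewhere. If $\lambda$ is a supergradient of $h$ at $t$, then
$$
\tau\le\mathbb E\,\Phi\big(h(t)-\lambda bg_0\big)=\Phi\Big(\frac{h(t)}{\sqrt{1+\lambda^2b^2}}\Big).
$$
Since $\tau>1/2$, this forces $h(t)>0$, and therefore $F_1(t)=\Phi(h(t))\ge\tau$. For $a=0$, let $\gamma\downarrow0$. ∎

**Lemma 1.** *Let $\mathbf\Sigma,\mathbf\Sigma'$ be $P\times P$ covariance matrices with $\min_k\Sigma_{kk}\ge c_0>0$, and let $0<\gamma\le\alpha/2$. The constants below depend only on $c_0$ and $\alpha$.*

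*(a) Suppose that $\mathbf\Sigma'\preceq_2(1+\delta)\mathbf\Sigma+a^2\mathbf I$ and $\Sigma'_{kk}\ge(1-\delta)\Sigma_{kk}-a^2$ for all $k$, where $\delta+a^2\le c$. Then*
$$
Q(\mathbf\Sigma')\le(1+C\delta)Q(\mathbf\Sigma)+Ca\sqrt{\log(2P/\gamma)}+C\gamma .
$$
*If $a=0$, then $Q(\mathbf\Sigma')\le(1+C\delta)Q(\mathbf\Sigma)$, and $c,C$ are absolute.*

*(b) Suppose that $Z,Z'$ are centered and jointly Gaussian with these covariances, and that $\max_k\|Z_k-Z'_k\|_2\le b\le c$. Then*
$$
|Q(\mathbf\Sigma)-Q(\mathbf\Sigma')|\le Cb\sqrt{\log(2P/\gamma)}+C\gamma .
$$

*Proof.* (a) Rescale the coordinates so that $\Sigma_{kk}=1$, which replaces $a^2$ by $a^2/c_0$. Put $e=\delta+a^2$. Fix $k\ne l$, with correlations $\rho,\rho'$.

The corresponding $2\times2$ block of $(1+\delta)\mathbf\Sigma+a^2\mathbf I-\mathbf\Sigma'$ is positive semi-definite with diagonal at most $2e$. Its off-diagonal entry is then at most $2e$ in absolute value, so $|\rho'-\rho|\le Ce$. Also, for $Z'\sim\mathcal N(0,\mathbf\Sigma')$,
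$$
1-\rho'^2=\min_{\lambda}\frac{\operatorname{Var}(Z'_k-\lambda Z'_l)}{\Sigma'_{kk}}\le\frac{(1+\delta)(1-\rho^2)+2a^2}{1-e},
$$
by the choice $\lambda=\rho$.

If $\kappa\rho\ge0$, divide this by $1+\kappa\rho'\ge(1+\kappa\rho)(1-Ce)$. If $\kappa\rho<0$, use $|\rho'-\rho|\le Ce$ and $1-\kappa\rho\ge1$. In both cases,
$$
1-\kappa\rho'\le(1+C\delta)(1-\kappa\rho)+Ca^2 .
$$
Now apply Theorem 1 and $Q_{1-\alpha+\gamma}\le Q+C\gamma$.

(b) The standardized coordinates differ by at most $2b/\sqrt{c_0}$ in $L^2$. Apply a union bound and (S.1). ∎

### S.2 Concentration

"With high probability" means with probability at least $1-n^{-A}$, for any prescribed $A$, with constants depending on $A$. Polynomially many such events therefore hold simultaneously with high probability.

**Lemma 2.** *Let $K\ge1$ and $s=(K/N)^{1/2}$, with $(1+s)\ell^4\le\sqrt n$. Let $\psi,\psi'$ be fixed real functions with sup-norms $\lesssim K$ and $L^1$-norms $\lesssim1$. Put*
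$$
\xi_{ij}=\psi(X_{ij})Y_{ij}-\int\psi\eta_if,\qquad \xi_i=\frac1N\sum_j\xi_{ij},\qquad W_i=\frac1{N(N-1)}\sum_{j\ne j'}\xi_{ij}\xi'_{ij'},
$$
*where $\xi'$ is defined from $\psi'$. Let $\lambda,\lambda'\in\mathcal L$ have unit variance, and let $\mathbb E_n$ average over a fixed set of at least $n/2$ subjects. Then $\mathbb E\xi_i^2\lesssim s^2$ and, with high probability,*
$$
|\mathbb E_n\lambda|+|(\mathbb E_n-\mathbb E)\lambda\lambda'|\lesssim\varepsilon,\qquad|\mathbb E_n\xi|+|\mathbb E_n\lambda\xi|\lesssim\varepsilon s,\qquad|(\mathbb E_n-\mathbb E)\xi\xi'|\lesssim\varepsilon s^2(1+s).
$$
*If $(1+s)^2\ell^4\le\sqrt n$, then also $|\mathbb E_nW|\lesssim\varepsilon s^2$ with high probability. The lower bound on $G$ is not needed here.*

*Proof.* For independent centered $T_i$ and $q\ge2$, Rosenthal's inequality in the form of Pinelis (1994) gives
$$
\Big\|\sum_iT_i\Big\|_q\lesssim\sqrt q\Big(\sum_i\mathbb ET_i^2\Big)^{1/2}+q\Big(\sum_i\mathbb E|T_i|^q\Big)^{1/q}. \tag{S.2}
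$$
Take $q\asymp\ell$ and use Markov's inequality. If $\|T\|_2\lesssim\tau$ and $\|T\|_q\lesssim q^3\tau b$ for all $q\ge2$, where $b\ell^4\le\sqrt n$, then with high probability
$$
|(\mathbb E_n-\mathbb E)T|\lesssim\tau(\varepsilon+b\ell^4/n)\lesssim\tau\varepsilon. \tag{S.3}
$$

Given $\eta_i$, the $\xi_{ij}$ are i.i.d. and centered. Their conditional variance $\omega$ is at most $\int\psi^2(\eta_i^2+\sigma^2)f$, so $\|\omega\|_q\lesssim qK$ by Minkowski's inequality. Moreover, $\|\xi_{ij}\|_q\lesssim\sqrt qK^{1-1/q}$. Applying (S.2) conditionally on $\eta_i$ yields
$$
\|\xi_i\|_q\lesssim qs+q^{3/2}s^{2-2/q}\lesssim q^{3/2}s(1+s).
$$
In particular, $\|\xi_i\|_2\lesssim s$ and $\|\xi_i\|_4^2\lesssim s^2(1+s)$. Conditioning on $\eta_i$ also shows that $\lambda\xi$ and $W$ are centered, with
$$
\mathbb E\lambda^2\xi^2=\frac{\mathbb E\lambda^2\omega}N\lesssim s^2,\qquad \mathbb EW^2\le\frac{2\,\mathbb E\omega\omega'}{N(N-1)}\lesssim s^4 .
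$$
Conditional symmetrization gives $\|(\sum_j\xi_{ij}^2)^{1/2}\|_{2q}\le2N\|\xi_i\|_{2q}$. Therefore $\|W\|_q\lesssim\|\xi\|_{2q}\|\xi'\|_{2q}$.

It remains to apply (S.3) with the following choices.

| $T$ | $\tau$ | $b$ |
|---|---|---|
| $\lambda$, $\lambda\lambda'$ | $1$ | $1$ |
| $\xi$, $\lambda\xi$ | $s$ | $1+s$ |
| $\xi\xi'$ | $s^2(1+s)$ | $1+s$ |
| $W$ | $s^2$ | $(1+s)^2$ |

This proves the lemma. ∎

### S.3 Proof of Theorem 2(1)

Let $\mathbf G=(G(x_k,x_l))_{k,l}$. The standardized Gaussian process with covariance $G$ has $L^2$ increments $\lesssim|x-x'|^{\beta_0\wedge1}$. Dudley's entropy bound, Gaussian concentration and (S.1) give
$$
\mathbb E\|Z\|_*\lesssim1,\qquad Q(G)\lesssim1,\qquad|Q(G)-Q(\mathbf G)|\lesssim\sqrt\ell/n. \tag{S.4}
$$
Fix $K\in\mathcal K$ with $K\ge K_\beta$, and put $s^2=K/N$. The definitions of $K_\beta$ and $\mathcal K$ give
$$
K^{-2\beta}\le\varepsilon s^2\le n^{-c}. \tag{S.5}
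$$
Both size conditions of Lemma 2 therefore hold. We always use Lemma 1 with $\gamma=1/n$, so that $\log(2P/\gamma)\lesssim\ell$.

**Step 1: the weights.** The matrices $\mathbf V_I=\mathbb Eb_I(X)b_I(X)^\top$ have eigenvalues $\asymp1/K$. By Bernstein's inequality, $K\|\hat{\mathbf V}_I-\mathbf V_I\|_{op}\lesssim\varepsilon s$ for all $I$, with high probability. Condition on a first half-sample for which this holds.

Then $\|\psi_k\|_\infty\lesssim K$ and $\int|\psi_k|\lesssim1$. For $x_k\in I$ and $\theta\in\mathbb R^p$,
$$
\int\psi_k\,(b_I^\top\theta)f=b_I(x_k)^\top\theta+O(\varepsilon s|\theta|).
$$
Define $v=\int\psi\chi f\in\mathcal L^P$. The mean-square Taylor expansion of $\chi$ on $I$ gives
$$
\|v_k-\chi(x_k)\|_2\lesssim K^{-\beta}+\varepsilon s\lesssim(\varepsilon s^2)^{1/2}. \tag{S.6}
$$

**Step 2: a coarse component.** Let $D_0=\lceil\ell^{4/\beta_0}\rceil$. Choose an orthonormal basis $\zeta=(\zeta_1,\dots,\zeta_D)^\top$ of the span of $\{\chi(j/D_0):0\le j\le D_0\}$ in $\mathcal L$, so that $D\le D_0+1$. Local Lagrange interpolation at $p$ consecutive nodes shows that every $\chi(x)$ is within $CD_0^{-\beta}\le C\ell^{-4}$ of this span in $L^2$.

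Write
$$
v=\mathbf L\zeta+u,\qquad(\chi(x_k))_k=\mathbf L_0\zeta+u_0,
$$
with $u$ and $u_0$ uncorrelated with $\zeta$. Put $\mathbf R^*=\mathbb Euu^\top$ and $\mathbf R_0=\mathbb Eu_0u_0^\top$. By (S.5) and (S.6), $\max_kR^*_{kk}\le\ell^{-6}$.

Let $\xi$ and $\mathbf W$ be the vector and the matrix whose entries are the variables of Lemma 2 formed from $\psi_1,\dots,\psi_P$. Define
$$
\mathbf S=\mathbb E_n\zeta\zeta^\top,\qquad\mathbf\Gamma=\mathbb E_n\xi\zeta^\top .
$$
By Lemma 2, with high probability $\|\mathbf S-\mathbf I\|_F\lesssim D\varepsilon$ and every row of $\mathbf\Gamma$ has norm $\lesssim\sqrt D\,\varepsilon s$. Since $D\varepsilon\to0$, we may assume $\|\mathbf S-\mathbf I\|_{op}\le1/2$. Set
$$
\mathbf A^*=(\mathbf L+\mathbf\Gamma\mathbf S^{-1})\,\mathbf S\,(\mathbf L+\mathbf\Gamma\mathbf S^{-1})^\top,\qquad\mathbf G_{\mathbf S}=\mathbf L_0\mathbf S\mathbf L_0^\top+\mathbf R_0 .
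$$
The matrix $\mathbf G_{\mathbf S}$ does not depend on $K$, and it lies between $\mathbf G/2$ and $3\mathbf G/2$. Hence $Q(\mathbf G_{\mathbf S})\lesssim1$, by (G4) and (S.4).

**Step 3: the pair $(\mathbf A^*,\mathbf R^*)$ satisfies (2.1) with $a^2\lesssim\varepsilon s^2$.** Since $y_{ij}-\mathbb Ey_{ij}=v_i+\xi_{ij}$,
$$
\hat{\mathbf C}=\mathbb E_n(vv^\top+v\xi^\top+\xi v^\top+\mathbf W)-\{\mathbb E_n(v+\xi)\}\{\mathbb E_n(v+\xi)\}^\top .
$$
For a 2-sparse unit vector $w$, it follows that
$$
\begin{aligned}
w^\top(\hat{\mathbf C}-\mathbf A^*-\mathbf R^*)w={}&2\,\mathbb E_n(w^\top\mathbf L\zeta)(w^\top u)+(\mathbb E_n-\mathbb E)(w^\top u)^2+2\,\mathbb E_n(w^\top u)(w^\top\xi)\\
&+w^\top(\mathbb E_n\mathbf W)w-w^\top\mathbf\Gamma\mathbf S^{-1}\mathbf\Gamma^\top w-\{\mathbb E_nw^\top(v+\xi)\}^2 .
\end{aligned}
$$
For each support of $w$, the variables $w^\top\mathbf L\zeta$ and $w^\top u$ range over two orthogonal subspaces of $\mathcal L$, each of dimension at most two. Apply Lemma 2 to orthonormal bases of these subspaces, and take a union bound over the supports.

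Put $h_1=|\mathbf L^\top w|$ and $h_2=(w^\top\mathbf R^*w)^{1/2}$. With high probability, simultaneously for all $w$, the last display is bounded in absolute value by
$$
C\big\{\varepsilon(h_1h_2+h_2^2+h_2s+s^2)+D\varepsilon^2s^2+\varepsilon^2(h_1^2+h_2^2+s^2)\big\}\le\tfrac14\delta_1h_1^2+\delta_2h_2^2+C'\varepsilon s^2 .
$$
Here we used $C\varepsilon h_1h_2\le\delta_1h_1^2/8+2C^2\varepsilon^2h_2^2/\delta_1$ and $\varepsilon^2/\delta_1=o(\delta_2)$. Finally, $\mathbf S\succeq\mathbf I/2$ gives
$$
w^\top\mathbf A^*w\ge h_1^2/4-CD\varepsilon^2s^2 .
$$
This proves the claim. The minimizer then also satisfies (2.1) with $a^2=C\varepsilon s^2$.

**Step 4: comparison of critical values.** Hold the data fixed. Take $g\sim\mathcal N(0,\mathbf I_D)$ and an independent centered Gaussian pair $(\tilde u,\tilde u_0)$ with the covariance of $(u,u_0)$. The vectors
$$
(\mathbf L+\mathbf\Gamma\mathbf S^{-1})\mathbf S^{1/2}g+\tilde u\qquad\text{and}\qquad\mathbf L_0\mathbf S^{1/2}g+\tilde u_0
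$$
have covariances $\mathbf A^*+\mathbf R^*$ and $\mathbf G_{\mathbf S}$. The difference of their $k$th coordinates has variance
$$
\lesssim\|v_k-\chi(x_k)\|_2^2+D\varepsilon^2s^2\lesssim\varepsilon s^2 .
$$
So the diagonal of $\mathbf A^*+\mathbf R^*$ is bounded above and away from zero, and Lemma 1(b) gives
$$
|Q(\mathbf A^*+\mathbf R^*)-Q(\mathbf G_{\mathbf S})|\lesssim t(K). \tag{S.7}
$$

Let $(\mathbf A_1,\mathbf R_1)$ and $(\mathbf A_2,\mathbf R_2)$ be the starred pair and the minimizer, in either order. Put
$$
\mathbf\Sigma_j^\pm=(1\pm\delta_1)\mathbf A_j+(1\pm\delta_2)\mathbf R_j .
$$
By (2.1), $\mathbf\Sigma_1^-\preceq_2\mathbf\Sigma_2^++2a^2\mathbf I$. The diagonal constraints in (2.1) show first that $\hat C_{kk}$ and $\hat A_{kk}$ are bounded. Since $\delta_2\ell^{-6}\le\delta_1$, they then show that the $k$th diagonal entries of all the matrices $\mathbf\Sigma_j^\pm$ and $\mathbf A_j+\mathbf R_j$ agree up to $C(\delta_1+a^2)$. Lemma 1(a) now yields
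$$
Q(\mathbf\Sigma_1^-)\le(1+C\delta_1)Q(\mathbf\Sigma_2^+)+Ct(K).
$$

By scale invariance, $Q(\mathbf\Sigma_j^\pm)=Q(\mathbf A_j+\vartheta\mathbf R_j)$ for some $\vartheta$ with $|\vartheta-1|\lesssim\delta_2$. Take independent centered Gaussian vectors $Z_A,Z_R$ with covariances $\mathbf A_j,\mathbf R_j$. Applying Lemma 1(b) to $Z_A+Z_R$ and $Z_A+\sqrt\vartheta Z_R$ gives
$$
|Q(\mathbf\Sigma_j^\pm)-Q(\mathbf A_j+\mathbf R_j)|\lesssim\delta_2\ell^{-3}\sqrt\ell+1/n\lesssim n^{-1/2}.
$$
Use these bounds in both orders, together with (S.7) and $Q(\mathbf G_{\mathbf S})\lesssim1$. Since $|\mathcal K|\lesssim\ell$, there is a constant $C_0$ such that, with probability at least $1-1/n$,
$$
|\hat Q_K-Q(\mathbf G_{\mathbf S})|\le C_0\,t(K)\qquad\text{for all }K\in\mathcal K\text{ with }K\ge K_\beta. \tag{S.8}
$$

**Step 5: $Q(\mathbf G_{\mathbf S})-Q(\mathbf G)=O_p(n^{-1/2})$ uniformly.** Let $\varphi(x)=\mathbb E\chi(x)\zeta$ and $T(x)=\varphi(x)^\top(\mathbf S-\mathbf I)\varphi(x)$. Then $(\mathbf G_{\mathbf S})_{kk}=G_{kk}+T(x_k)$. Bessel's inequality, (A4) and (S.2) give, for each fixed $q$,
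$$
\|T(0)\|_q\le C_qn^{-1/2},\qquad\|T(x)-T(x')\|_q\le C_qn^{-1/2}|x-x'|^{\beta_0\wedge1}.
$$
Kolmogorov's chaining bound with $q$ large yields
$$
\mathbb E\|T\|_\infty\lesssim n^{-1/2}. \tag{S.9}
$$
Standardizing by $G_{kk}$ in place of $(\mathbf G_{\mathbf S})_{kk}$ thus changes the quantile by a factor $1+O_p(n^{-1/2})$. It suffices to study the $(1-\alpha)$-quantile of
$$
F_{\mathbf S}(t)=\mathbb E_g\,\pi_t(\mathbf S^{1/2}g),\qquad\text{where }\ \pi_t(z)=\mathbb P\big\{|(\mathbf L_0z+\tilde u_0)_k|\le tG_{kk}^{1/2}\text{ for all }k\big\}.
$$

Put $\mathbf E=\mathbf S-\mathbf I$. The likelihood ratio of $\mathcal N(0,\mathbf S)$ to $\mathcal N(0,\mathbf I)$ has second moment $\det(\mathbf I-\mathbf E^2)^{-1/2}$. Its orthogonal projection on polynomials of degree at most two is $1+\frac12\operatorname{tr}\{\mathbf E(gg^\top-\mathbf I)\}$, which has second moment $1+\frac12\|\mathbf E\|_F^2$. The remainder therefore has $L^2$-norm $O(\|\mathbf E\|_F^2)$. As $0\le\pi_t\le1$,
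$$
F_{\mathbf S}(t)-F_{\mathbf I}(t)=\tfrac12\operatorname{tr}(\mathbf E\mathbf H_t)+O(\|\mathbf E\|_F^2),\qquad\mathbf H_t=\mathbb E\,\pi_t(g)(gg^\top-\mathbf I).
$$

This expansion holds for every small symmetric $\mathbf E$. By (G4), $F_{\mathbf S}(t)$ decreases in $\mathbf S$, so $\mathbf H_t\preceq0$. For bounded $t$ and $h>0$, (G4), (G3) and (S.4) give
$$
F_{(1+h)\mathbf I}(t)\ge F_{\mathbf I}\big(t/\sqrt{1+h}\big)\ge F_{\mathbf I}(t)-Ch .
$$
Letting $h\downarrow0$ shows that $-\operatorname{tr}\mathbf H_t\le C$. Diagonalizing $\mathbf H_t$ and using (A4), we obtain $\|\zeta^\top\mathbf H_t\zeta\|_2\lesssim1$. Hence $\|\operatorname{tr}(\mathbf E\mathbf H_t)\|_2\lesssim n^{-1/2}$ for every bounded nonrandom $t$. Also, $\|\mathbf E\|_F^2\lesssim D^2\varepsilon^2=o(n^{-1/2})$ with high probability.

Take $t_\pm=Q(\mathbf G)\pm An^{-1/2}$ with $A$ fixed. By (G2),
$$
F_{\mathbf I}(t_+)\ge1-\alpha+cAn^{-1/2},\qquad F_{\mathbf I}(t_-)\le1-\alpha-cAn^{-1/2}.
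$$
By Chebyshev's inequality, the $(1-\alpha)$-quantile of $F_{\mathbf S}$ lies in $[t_-,t_+]$ with probability at least $1-C/A^2-o(1)$. This completes Step 5.

**Step 6: conclusion.** We have $K^*\in\mathcal K$ and $t(K^*)\asymp r_\beta(n,N)$. So (S.4), (S.8) and Step 5 prove the result for $\hat Q_{K^*}$.

On the event (S.8), $K^*$ satisfies the condition that defines $\hat K$, because $t(\cdot)$ is increasing. Thus $\hat K\le K^*$, and $|\hat Q_{\hat K}-\hat Q_{K^*}|\le2C_0t(K^*)$. ∎

### S.4 Proof of Theorem 2(2)

Take $m=0$, $f=1$ and standard normal errors. Let $g_0,g_1,\dots$ be independent standard normal variables. We prove the bound for each of the two terms of $r_\beta$.

**The nonparametric term.** It suffices to treat $N\le N^*$. Let $K=\lceil K_\beta\rceil$, so that $\log K\asymp\ell$. Let $a=c_1K^{-\beta}$, with $c_1$ small.

Fix a smooth $\phi$ supported in $(0,1)$, with $0\le\phi\le1$ and $\phi(1/2)=1$. Put $\phi_k(x)=\phi(Kx-k+1)$. For $\mathcal T\subset\{1,\dots,K\}$, define
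$$
\chi_{\mathcal T}=g_0+a\sum_{k\in\mathcal T}g_k\phi_k,\qquad\sigma_{\mathcal T}^2=1-a^2\sum_{k\in\mathcal T}\phi_k^2 .
$$
At most two bumps contribute to any increment, so these models belong to $\mathcal P_\beta$ when $c_1$ is small.

We compare $\mathcal T=\emptyset$ with the prior that includes each index independently with probability $K^{-2/3}$. Under this prior, $|\mathcal T|\ge K^{1/3}/2$ with probability tending to one.

*Separation.* Let $z=\Phi^{-1}(1-\alpha/2)=Q(G_\emptyset)$, and suppose that $|\mathcal T|\ge K^{1/3}/2$. At the centre of a cell $k\in\mathcal T$, the curve equals $g_0+ag_k$, and
$$
|g_0+ag_k|\ge|g_0|+a\operatorname{sgn}(g_0)g_k .
$$
The maximum of $\operatorname{sgn}(g_0)g_k$ over $\mathcal T$ is below $(\log|\mathcal T|)^{1/2}$ with probability at most $\exp(-|\mathcal T|^{1/3})=o(a)$. Thus, for every $w$,
$$
\mathbb P\Big(\max_{k\in\mathcal T}|g_0+ag_k|\le w\Big)\le\mathbb P\big(|g_0|\le w-c\,a\sqrt\ell\big)+o(a). \tag{S.10}
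$$
Standardization divides these variables by $\sqrt{1+a^2}$. Therefore
$$
Q(G_{\mathcal T})\ge z+c'a\sqrt\ell ,
$$
and $a\sqrt\ell$ has the order of the first term of $r_\beta$.

*Indistinguishability.* Let $N_{ik}$ count the points of subject $i$ in cell $k$. Its mean $\lambda=N/K$ satisfies $\lambda\asymp\varepsilon K^{2\beta}$, so $n\lambda^2\asymp\ell K^{4\beta}\ge n^c$. Binomial moments satisfy
$$
\|N_{ik}\|_q\lesssim\lambda+q,\qquad\mathbb EN_{ik}(N_{ik}-1)\le\lambda^2,\qquad\|N_{ik}(N_{ik}-1)\|_2\lesssim\lambda+\lambda^2 .
$$
By (S.2), with high probability $\sum_iN_{ik}(N_{ik}-1)$ deviates from its mean by at most
$$
C\big\{\sqrt{n\ell}\,(\lambda+\lambda^2)+\ell(\lambda+\ell)^2\big\}=o(n\lambda^2).
$$
Hence, with probability tending to one, the design satisfies
$$
a^2\max_{i,k}N_{ik}\le\tfrac12,\qquad a^4\max_k\sum_iN_{ik}(N_{ik}-1)\le Cc_1^4\ell. \tag{S.11}
$$

Reveal the intercepts $g_{i0}$, whose law does not depend on $\mathcal T$. Condition on them and on a design satisfying (S.11). The residuals $Y_{ij}-g_{i0}$ are then independent across subjects and cells. For subject $i$ and cell $k$, they have law $\mathcal N(0,\mathbf I)$ if $k\notin\mathcal T$, and $\mathcal N(0,\mathbf I+\mathbf E_{ik})$ if $k\in\mathcal T$.

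By the choice of $\sigma_{\mathcal T}$, the matrix $\mathbf E_{ik}$ has zero diagonal. So $\|\mathbf E_{ik}\|_F^2\le a^4N_{ik}(N_{ik}-1)\le1/4$. The likelihood ratio $\Lambda_k$ for activating cell $k$ therefore satisfies
$$
\mathbb E_\emptyset\Lambda_k^2=\prod_i\det(\mathbf I-\mathbf E_{ik}^2)^{-1/2}\le\exp\Big(\sum_i\|\mathbf E_{ik}\|_F^2\Big)\le n^{Cc_1^4}.
$$
The mixture has likelihood ratio $\prod_k\{1+K^{-2/3}(\Lambda_k-1)\}$. Its second moment is at most $\exp(K^{-1/3}n^{Cc_1^4})$, which tends to one when $c_1$ is small.

The total variation distance between the null model and the mixture thus tends to zero, uniformly in $N\le N^*$. An estimator that is accurate to within a third of the separation would distinguish them. So every estimator misses this accuracy with probability at least $1/2-o(1)$ under some model.

**The parametric term.** Take $\sigma=1$ and $\chi(x)=g_0+bg_1x$, with $b\in\{1-c_1n^{-1/2},1\}$. Even complete curves give a Kullback–Leibler divergence of at most $Cc_1^2$ between the two models.

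The standardized process is $g_0\cos t+g_1\sin t$ for $0\le t\le\theta=\arctan b$. Polar coordinates give
$$
\mathbb P(\|Z\|_*>y)=\frac\theta\pi e^{-y^2/2}+\frac2\pi\int_0^{(\pi-\theta)/2}e^{-y^2/(2\cos^2t)}\,dt .
$$
For $y>0$, the derivative in $y$ is negative, and the derivative in $\theta$ is
$$
\pi^{-1}\big\{e^{-y^2/2}-e^{-y^2/(2\sin^2(\theta/2))}\big\}>0 .
$$
By the implicit function theorem, the two critical values differ by at least $cn^{-1/2}$. Le Cam's two-point argument with $c_1$ small finishes the proof. ∎

### S.5 Proof of Theorem 3

Let $K=\lceil(nN^2)^{1/(4\beta+3)}\rceil$ and $a=c_1K^{-\beta}$. Define $\phi_k$ as before, now from a nonzero smooth $\phi$ supported in $(0,1)$ with $|\phi|\le1$ and $\int\phi=0$.

For an absolute constant $C_1$, at least half of the symmetric $K\times K$ sign matrices with zero diagonal have operator norm at most $C_1\sqrt K$. A greedy Hamming packing selects $e^{cK^2}$ of them, with pairwise Frobenius distances at least $cK$. For each selected $\mathbf E$, take $m=0$, $f=\sigma=1$, Gaussian errors, and
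$$
\chi=g_0+a\sum_k\theta_k\phi_k,\qquad\theta\sim\mathcal N\Big(0,\ \mathbf I+\frac{\mathbf E}{2C_1\sqrt K}\Big),
$$
with $\theta$ independent of $g_0$. These models belong to $\mathcal P_\beta$ for small $c_1$.

The covariances of $\theta$ have operator norm at most $3/2$. Hence, for any coupling of two such vectors,
$$
\|\mathbb E\theta\theta^\top-\mathbb E\theta'\theta'^\top\|_F\le\|\mathbb E(\theta-\theta')\theta^\top\|_F+\|\mathbb E\theta'(\theta-\theta')^\top\|_F\le\sqrt6\,(\mathbb E|\theta-\theta'|^2)^{1/2}.
$$
The left side is $\gtrsim\sqrt K$. The $\phi_k$ are orthogonal to each other and to the constants, and have $L^2$-norm $\asymp K^{-1/2}$. So the laws of the curves are separated by $\gtrsim a$ in $W_2$.

Given the design, one subject's covariance matrices under two of these models both dominate $\mathbf I$. Their difference $\mathbf\Delta$ has entries $\lesssim a^2K^{-1/2}$, and the Kullback–Leibler divergence is at most $\frac12\|\mathbf\Delta\|_F^2$. For the whole sample, the divergence is therefore at most
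$$
CnN^2a^4/K\le Cc_1^4K^2 .
$$
Fano's inequality with $c_1$ small proves the theorem. ∎

### S.6 Proof of Theorem 4

Put $s^2=J/N$. Let $\mathbb E_n$ average over all subjects, and let $\|\cdot\|_n$ be the corresponding empirical $L^2$-norm. By assumption, $(1+s)\ell^4=o(\sqrt n)$. All bounds below hold with probability tending to one.

The matrix $\mathbf V$ is banded with eigenvalues $\asymp1/J$, so $\|\mathbf V^{-1}\|_\infty\lesssim J$ (Demko, 1977). The entries of $\psi=\mathbf V^{-1}B$ therefore satisfy the conditions of Lemma 2 with $K=J$, and $m_J$ is bounded. Apply that lemma to the responses $Y_{ij}-m_J(X_{ij})$, and write
$$
z_i=\frac1N\sum_j\psi(X_{ij})\{Y_{ij}-m_J(X_{ij})\}=v_i+\xi_i,\qquad v_i=\int\psi\chi_if .
$$

Put $|w|_\Sigma^2=w^\top\mathbf\Sigma w$. The definition of $\mathbf\Sigma$ and (A4) give
$$
|w|_\Sigma^2\asymp\operatorname{Var}(w^\top v)+s^2|w|^2,\qquad0\preceq\mathbb Ezz^\top-\mathbf\Sigma\preceq C\|m-m_J\|_\infty^2\,\mathbf\Sigma .
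$$
There are polynomially many supports of size $2p$. Using orthonormal bases as in Step 3 of Section S.3, we obtain, for all $2p$-sparse $w$ and with $\bar z=\mathbb E_nz$,
$$
|(\mathbb E_n-\mathbb E)(w^\top z)^2|\lesssim\varepsilon(1+s)|w|_\Sigma^2,\qquad|w^\top\bar z|\lesssim\varepsilon|w|_\Sigma. \tag{S.12}
$$
In particular, each coordinate of $z$ has empirical norm $\lesssim1+s$, and each coordinate of $\bar z$ is $\lesssim\varepsilon(1+s)$ in absolute value.

Let $\mathbf V_i=N^{-1}\sum_jB(X_{ij})B(X_{ij})^\top$. Lemma 2, with responses equal to one and weights $JB_kB_l$, gives
$$
J\max_{k,l}|(\hat{\mathbf V}-\mathbf V)_{kl}|\lesssim\varepsilon s,\qquad J\max_{k,l}\|(\mathbf V_i-\mathbf V)_{kl}\|_n\lesssim s .
$$
These matrices are banded. So $\mathbf T=\hat{\mathbf V}^{-1}\mathbf V$ exists and satisfies $\|\mathbf T-\mathbf I\|_\infty\lesssim\varepsilon s$. Since $\hat m-m_J=B^\top\mathbf T\bar z$,
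$$
\hat z_i=\mathbf Tz_i-\mathbf T^2\bar z-\mathbf T\mathbf V^{-1}(\mathbf V_i-\mathbf V)\mathbf T\bar z .
$$
For $2p$-sparse $w$, the triangle inequality now gives
$$
\|w^\top(\hat z-z)\|_n\lesssim|w^\top\bar z|+\varepsilon s(1+s)|w|\lesssim\varepsilon(1+s)|w|_\Sigma .
$$
Together with (S.12), this shows that
$$
|w^\top(\hat{\mathbf\Sigma}-\mathbf\Sigma)w|\le\delta\,|w|_\Sigma^2,\qquad\delta=C\big\{\varepsilon(1+s)+\|m-m_J\|_\infty^2\big\}\to0 .
$$

Every vector $w_1B(x)+w_2B(x')$ is $2p$-sparse. Lemma 1(a) with $a=0$ therefore applies in both directions on every finite subset of $[0,1]$, with absolute constants. Letting the subsets increase to a dense set gives $|\tilde Q_J/Q_J-1|\lesssim\delta$. ∎

### S.7 Proof of Corollary 2

(1) With $K=K^*$, write
$$
\bar y_k-m(x_k)=\Big\{\int\psi_kmf-m(x_k)\Big\}+\mathbb E_n\xi_k+\mathbb E_n\{v_k-\chi(x_k)\}+\mathbb E_n\chi(x_k).
$$
By Step 1 of Section S.3 and Lemma 2, the first three terms are $O_p(r)$ uniformly in $k$. The last is $O_p(n^{-1/2})$ uniformly in $k$, because $\mathbb E_n\chi$ is distributed as $\lceil n/2\rceil^{-1/2}Z$.

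Step 4 and (S.9) give $\max_k|\hat A_{kk}+\hat R_{kk}-G_{kk}|=O_p(r)$. Moving from $x$ to the nearest grid point changes $m(x)$ and $G(x,x)$ by $O(1/n)$. With Theorem 2(1), this proves the statement about the limits.

Since $G(x,x)\ge1/M$, the band lies between the two bands $m(x)\pm\{Q(G)\pm O_p(r)\}G(x,x)^{1/2}$. The statement about the content follows from (G3) and (S.4).

(2) Suppose first that $N\le N^*$, and use the bump models of Section S.4, for which $a\sqrt\ell\asymp r$. Let $w$ be the maximal half-width of the band. Under $\mathcal T=\emptyset$, the ideal half-width is $z$, so the band fails if $w>z+cr$.

If $|\mathcal T|\ge K^{1/3}/2$, then by (G4) the content is at most the left side of (S.10). For small $c$, this is below $1-\alpha-cr$ whenever $w\le z+cr$, so the band fails on the complementary event. The null model and the mixture have total variation distance tending to zero. Hence one of the failure probabilities is at least $1/2-o(1)$.

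For $N>N^*$, we have $r\asymp n^{-1/2}$. The same argument then applies to the two models $\chi=g_0$ and $\chi=(1+c_1n^{-1/2})g_0$, whose total variation distance is at most $Cc_1$. ∎
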